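\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Rl}{R_{\mathrm{lin}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Tradeoff of Linear Codes for Cache-Aided Linear Computation with Large Fields or Many Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cache-aided linear computation, each of $N$ sources holds an independent file over $\Fq$ and a cache of normalized size $M$. A receiver must recover a linear combination of the files that is announced after the caches are filled. The subset-placement codes of Cai, Guo, Yeung, and Zhang achieve the worst-case rate $\Phi(M+1/N)$, where $\Phi$ is the piecewise linear function through the points $(1/t,t)$, $t=1,2,\ldots$. They are known to be within a factor of $4$ of optimal. We close this gap for linear codes of arbitrary file length when the field or the number of sources is large. For $q>N$, every linear code has rate at least $(1-\frac{3}{q-1})\Phi(M+1/N)$. This determines the entire linear memory--rate tradeoff, for every $N$, in the large-field limit. For every field, including the binary field, and every fixed $0<M\leq1$, the optimal linear rate tends to $\Phi(M)$ as $N\to\infty$. Both results remain true for unequal caches of average size $M$. The lower bounds do not cover nonlinear codes.
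\end{abstract}

\section{Introduction}

A receiver that wants one linear combination of $N$ separately stored files may have to download all $N$ of them. If the sources cache information about one another's files in advance, far less communication can suffice. Cai, Zhang, Guo, and Yeung~\cite{Cai1} introduced a model for this tradeoff. For binary files, they found the optimal rate when $M\leq1/(2N-1)$ and when $M\geq(N-1)/N$, using parity-aided placement (PAP), and they left the intermediate range open. The full version of their work~\cite{Cai2} adds subset placement, which achieves the memory--rate points $(1/t-1/N,\,t)$, $1\leq t\leq N$, over every field. It also proves, for all codes,
\begin{equation}
R\geq\max_{1\leq n\leq N}\frac{N}{n^2}\bigl(n-(N-n)M\bigr),
\label{eq:old}
\end{equation}
and shows that subset placement is within a factor of $4$ of this bound. The factor is a real feature of~\eqref{eq:old}. For small $M$ and large $N$, the bound is about $1/(4M)$, while subset placement needs about $1/M$.

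Coded caching~\cite{MAN} and cache-aided linear function retrieval~\cite{Wan} put the caches at the receivers of a broadcast link. Distributed linear computation has the many-to-one structure considered here. Sun~\cite{Sun} determined its large-field capacity for generic observations and a generic demand of the same dimension. In our problem the observations are designed, and one design must serve all demands.

The closest lower bounds come from exact-repair regenerating codes. When all surviving nodes help in a repair, layered codes~\cite{Layered} are optimal among linear codes~\cite{PK,Duursma}, and Tian~\cite{Tian1} recently proved them optimal among all codes. Tian~\cite{Tian2} also determined the linear tradeoff for general parameters by attaching Vandermonde vectors to the repair messages. These bounds do not apply directly to our problem, for two reasons. A cache need not be recoverable from the other sources at low cost. Also, a request for a single file is not a repair, because its owner can simply send the file.

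We ask how far linear codes can improve on subset placement. For $x>0$, let
\begin{equation}
\Phi(x)\triangleq\max_{t=0,1,2,\ldots}\bigl\{2t+1-t(t+1)x\bigr\}.
\label{eq:Phi}
\end{equation}
The maximum is attained at $t=\lfloor1/x\rfloor$. Thus $\Phi$ interpolates linearly between the points $(1/t,t)$ and equals $1$ for $x\geq1$. Subset placement with memory sharing achieves $\Phi(M+1/N)$. Write $\Rl(\Fq,N,M)$ for the optimal rate of linear codes. Our main results are the following.

For every $N\geq2$ and $M\geq0$,
\begin{equation}
\lim_{q\to\infty}\Rl(\Fq,N,M)=\Phi(M+1/N).
\label{eq:main1}
\end{equation}
The relative gap is at most $3/(q-1)$ as soon as $q>N$. Hence all corner points of subset placement, and all segments between them, are optimal for linear codes in this limit.

For every finite field and every $0<M\leq1$,
\begin{equation}
\lim_{N\to\infty}\Rl(\Fq,N,M)=\Phi(M).
\label{eq:main2}
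\end{equation}
With $q=2$, this settles the intermediate range of~\cite{Cai1} for linear codes and many sources.

The contribution is the converse. It borrows the Vandermonde technique of~\cite{Tian2}: our Lemma~\ref{lem:cost} is a form of Lemma~2 there, and the independence argument in our Lemma~\ref{lem:spread} is the one used for Lemma~3 there. Two new steps overcome the obstacles above. We account for the caches through their failure to commute with a rescaling of the files, so they never need to be recovered. We then use a symmetry of random requests to compare the requested combination with each individual file.

\section{Model of Cache-Aided Linear Computation}

We use the model $(\Fq,N,M)$ of~\cite{Cai1}, with $N\geq2$ and $[N]=\{1,\ldots,N\}$. The files form a uniformly distributed vector $f=(f_1,\ldots,f_N)$ in $\cF=(\Fq^L)^N$, where $L$ is the file length. Let $\pi_if=f_i$. A request $\alpha\in\Fq^N$ asks for $Y_\alpha f$, where
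\[
Y_\alpha\triangleq\sum\nolimits_{i=1}^N\alpha_i\pi_i.
\]
A code $\mathbf C$ consists of
\begin{itemize}
\item caching functions $\varphi_i$ on $\cF$, which do not depend on $\alpha$ and take at most $q^{ML}$ values each;
\item encoding functions $\phi_{i,\alpha}$, with which source $i$ sends $\phi_{i,\alpha}(f_i,\varphi_i(f))$;
\item decoding functions that recover $Y_\alpha f$ from the $N$ messages, for every $f$ and $\alpha$.
\end{itemize}
The rate for request $\alpha$ and the worst-case rate are
\[
R_\alpha(\mathbf C)=\frac1L\sum_{i=1}^N\log_q|\im\phi_{i,\alpha}|,
\quad
R(\mathbf C)=\max_\alpha R_\alpha(\mathbf C).
\]
The code is \emph{linear} if all $\varphi_i$ and $\phi_{i,\alpha}$ are $\Fq$-linear maps. These maps may mix the $L$ coordinates, and $\phi_{i,\alpha}$ may depend on $\alpha$ in any way. The codes in~\cite{Cai1} are linear. We define $\Rl(\Fq,N,M)$ as the infimum of $R(\mathbf C)$ over linear codes of all file lengths.

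In a linear code, the messages together are a linear function of $f$. By zero-error decoding, its kernel lies in $\ker Y_\alpha$. The decoder can therefore be taken to be linear. Let $X_{i,\alpha}:\cF\to\Fq^L$ be the contribution of source $i$ to the decoder's output. For suitable linear maps $U_{i,\alpha}$ and $V_{i,\alpha}$,
\begin{equation}
Y_\alpha=\sum\nolimits_{i=1}^NX_{i,\alpha},\qquad
X_{i,\alpha}=U_{i,\alpha}\pi_i+V_{i,\alpha}\varphi_i,
\label{eq:form}
\end{equation}
and
\begin{equation}
\sum_{i=1}^N\rank X_{i,\alpha}\leq LR_\alpha(\mathbf C),\quad
\sum_{i=1}^N\rank\varphi_i\leq NML.
\label{eq:ranks}
\end{equation}
The lower bounds use only~\eqref{eq:form} and~\eqref{eq:ranks}.

\section{Lower Bounds on the Optimal\\ Linear Communication Rate}

We prove two bounds. The first is tight for large fields.

\begin{theorem}\label{thm:field}
Let $q>N$ and $M\geq0$. For every integer $t\geq0$,
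\[
\Rl(\Fq,N,M)\geq2t+1-t(t+1)\Bigl(M+\frac1N\Bigr)-\frac{2t+1}{q-1}.
\]
The same bound holds for the average of $R_\alpha(\mathbf C)$ over the requests with no zero coefficient, for every linear code $\mathbf C$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:field}.
\end{proof}

The second bound holds over every field and is tight for many sources.

\begin{theorem}\label{thm:sources}
For every finite field $\Fq$, every $M\geq0$, and every integer $0\leq t<N/2$,
\[
\Rl(\Fq,N,M)\geq2t+1-t(t+1)M-\frac{2t(t^2+3t+1)M}{N-2t}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sources}.
\end{proof}

The idea behind both proofs is as follows. Assign distinct scalars $z_i$ to the sources, and let $D$ multiply file $i$ by $z_i$. At most $NML$ linear conditions on $f$ ensure that $D$ also multiplies cache $i$ by $z_i$, for every $i$. Under these conditions, the messages sent for $f$ also reveal the answer for $Df$. Imposing the conditions repeatedly gives a decreasing chain of subspaces, and each step extracts one more answer from the same messages. The dimensions of these answers add up to at most the total message length. On the other hand, a small cache forces the chain to shrink slowly.

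\section{Code Construction and Upper Bound on the Optimal Linear Communication Rate}

The following upper bound is that of subset placement~\cite{Cai2}, and we claim no novelty for it. We include a short construction, built on the subset indexing of~\cite{MAN}, to keep the paper self-contained and to cover unequal caches.

\begin{theorem}\label{thm:upper}
For every finite field $\Fq$ and every $M\geq0$, $\Rl(\Fq,N,M)\leq\Phi(M+1/N)$.
\end{theorem}

\begin{proof}
Fix $t\in[N]$ and a source $h$, called the holder. Index the $L=\binom{N-1}{t-1}$ symbols of file $i$ as $f_{i,A}$, where $A$ ranges over the $(t-1)$-subsets of $[N]\setminus\{h\}$. For each $t$-subset $Q$ of $[N]\setminus\{h\}$, the holder caches
\[
c_Q=\sum\nolimits_{i\in Q}f_{i,Q\setminus\{i\}}.
\]
The other sources cache nothing. The total normalized cache size is $\binom{N-1}{t}/L=N/t-1$.

Consider a request $\alpha$ and a coordinate $A$, and put $A'=[N]\setminus(A\cup\{h\})$. The holder sends
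\[
\alpha_hf_{h,A}+\sum\nolimits_{j\in A'}\alpha_jc_{A\cup\{j\}},
\]
and each source $i\in A$ sends
\[
\alpha_if_{i,A}-\sum\nolimits_{j\in A'}\alpha_jf_{i,(A\cup\{j\})\setminus\{i\}}.
\]
These $t$ symbols add up to $\sum_{i=1}^N\alpha_if_{i,A}$, so the rate is at most $t$.

Concatenating $N$ such codes, one for each holder, gives the point $(1/t-1/N,\,t)$. Concatenating the codes for two consecutive values of $t$ gives a dense set of points on the segment between them. The claim follows because $\Phi$ is continuous and the case $t=1$ covers $M\geq1-1/N$.
\end{proof}

The three theorems together determine the linear tradeoff in both limits.

\begin{corollary}\label{cor:main}
Let $N\geq2$, and write $\Phi=\Phi(M+1/N)$ and $\Rl=\Rl(\Fq,N,M)$.
\begin{enumerate}
\item If $q>N$ and $M\geq0$, then
\[
\Bigl(1-\frac3{q-1}\Bigr)\Phi\leq\Rl\leq\Phi.
\]
\item For every $q$ and every $0<M\leq1$,
\[
\Phi-\frac{20}{M^2\max\{q,N\}}\leq\Rl\leq\Phi.
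\]
\end{enumerate}
In particular, \eqref{eq:main1} and~\eqref{eq:main2} hold.
\end{corollary}

\begin{proof}
Let $t=\lfloor1/(M+1/N)\rfloor$, so that
\[
\Phi=2t+1-t(t+1)(M+1/N)
\]
and $\max\{1,t\}\leq\Phi\leq t+1$. Part~1 follows from Theorems~\ref{thm:field} and~\ref{thm:upper}, since $2t+1\leq3\Phi$.

For Part~2, if $t=0$, then $\Phi=1\leq\Rl$. Otherwise $1\leq t\leq1/M$, and we bound $\Phi-\Rl$ in three cases.
\begin{itemize}
\item If $q>N$, Theorem~\ref{thm:field} gives the bound $3/(M(q-1))\leq20/(M^2q)$.
\item If $q\leq N$ and $N\geq4/M$, then $N-2t\geq N/2$. Theorem~\ref{thm:sources} gives the bound $4(t^2+3t+1)/N\leq20/(M^2N)$.
\item If $q\leq N<4/M$, then $\Phi\leq2/M\leq20/(M^2N)$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
Suppose that source $i$ has cache size $M_i$, and let $M>0$ be the average of the $M_i$. Then~\eqref{eq:ranks} still holds, and so do both lower bounds. In the construction, let source $h$ be the holder on a fraction $M_h/(NM)$ of the coordinates. Round these fractions down to rationals and send the vanishing remainder uncoded. Corollary~\ref{cor:main} then holds unchanged. In both limits, the optimal linear rate therefore depends only on the total cache size, not on its division among the sources.
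\end{remark}

\section{Numerical Results and Discussion}

Table~\ref{tab:num} compares the bounds at three parameter choices. The first two rows use Theorem~\ref{thm:field}, with $t=1$ and $t=6$. The last row uses Theorem~\ref{thm:sources}, with $t=2$. In each row, linear codes can improve on subset placement by less than one percent.

\begin{table}[!t]
\caption{Bounds on the optimal rate}
\label{tab:num}
\centering
\begin{tabular}{cccccc}
\toprule
$q$ & $N$ & $M$ & Bound~\eqref{eq:old} & New bound & Achievable\\
 & & & (all codes) & (linear codes) & \\
\midrule
$256$ & $5$ & $0.5$ & $1.111$ & $1.588$ & $1.600$\\
$256$ & $20$ & $0.1$ & $3.000$ & $6.649$ & $6.700$\\
$2$ & $1000$ & $0.4$ & $1.225$ & $2.582$ & $2.594$\\
\bottomrule
\end{tabular}
\end{table}

An error term in Corollary~\ref{cor:main} cannot be avoided. For $q=2$, $N\geq3$, and $M=1/(2N-1)$, PAP achieves $N^2/(2N-1)$~\cite{Cai1}, which is about $N/2$. At the same point, $\Phi(M+1/N)$ is about $2N/3$. The difference has order $1/(M^2N)$, which is the order of the error term in Part~2.

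\section{Conclusion}

Among linear codes, subset placement with memory sharing is optimal at every cache size in the large-field limit. Over any fixed field, it is optimal among linear codes at every fixed positive cache size in the limit of many sources. A fixed improvement in either limit would require a nonlinear code, and we do not know whether one exists. It also remains open whether $\Rl=\Phi(M+1/N)$ holds with no error term for all sufficiently large finite $q$, and what the binary tradeoff is when $M$ has order $1/N$ and exceeds $1/(2N-1)$.

\appendices

\section{Four Lemmas}

Fix a linear code, and let $\K$ be a finite field containing $\Fq$. We read all matrices of the code over $\K$, so that now $\cF=(\K^L)^N$. This preserves ranks and matrix identities, and hence~\eqref{eq:form} and~\eqref{eq:ranks}. Requests remain in $\Fq^N$.

Fix distinct $z_1,\ldots,z_N\in\K$. We use the convention $0^0=1$, and a condition imposed for an empty range of indices is vacuous. Define linear maps $D$ and $T$ on $\cF$ by
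\begin{align*}
Df&\triangleq(z_1f_1,\ldots,z_Nf_N),\\
Tf&\triangleq\bigl(\varphi_iDf-z_i\varphi_if:\ i\in[N]\bigr).
\end{align*}
The $i$th component of $T$ is $\varphi_i(D-z_i)$, so~\eqref{eq:ranks} gives
\begin{equation}
\rank T\leq NML.
\label{eq:rankT}
\end{equation}

The first lemma shows how one set of messages yields several answers.

\begin{lemma}\label{lem:commute}
Let $v\geq1$, and suppose that $TD^sf=0$ for $0\leq s\leq v-2$. Then, for every request $\alpha$,
\[
Y_\alpha D^sf=\sum\nolimits_{i=1}^Nz_i^sX_{i,\alpha}f,\qquad0\leq s\leq v-1.
\]
\end{lemma}

\begin{proof}
The hypothesis says that $\varphi_iD^{s+1}f=z_i\varphi_iD^sf$ for $0\leq s\leq v-2$. Hence $\varphi_iD^sf=z_i^s\varphi_if$ for $0\leq s\leq v-1$. Also $\pi_iD^sf=z_i^s\pi_if$ for all $s$. Now apply~\eqref{eq:form} to $D^sf$.
\end{proof}

The second lemma bounds the total dimension of such answers.

\begin{lemma}\label{lem:cost}
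Let $I\subseteq[N]$, let $\Xi_i\subseteq\K^L$ be a subspace for each $i\in I$, and let $z\in\K\setminus\{z_i:i\in I\}$. For $v\geq1$, let $\Omega_v$ be the space of all $y\in\K^L$ for which there exist $\xi_i\in\Xi_i$ with
\[
\sum\nolimits_{i\in I}z_i^s\xi_i=z^sy,\qquad0\leq s\leq v-1.
\]
Then $\sum_{v=1}^w\dim\Omega_v\leq\sum_{i\in I}\dim\Xi_i$ for every $w\geq1$.
\end{lemma}

\begin{proof}
Let $\Xi=\prod_{i\in I}\Xi_i$. The map $D$ acts on $\Xi$ by multiplying $\xi_i$ by $z_i$, and $D-z$ is invertible on $\Xi$. Let $\sigma\xi=\sum_{i\in I}\xi_i$, and define
\begin{align*}
\mathcal N_v&=\{\xi\in\Xi:\ \sigma D^s\xi=0,\ 0\leq s\leq v-1\},\\
\mathcal M_v&=(D-z)^{-1}\mathcal N_{v-1},
\end{align*}
where $\mathcal N_0=\Xi$. We have $\xi\in\mathcal M_v$ if and only if $\sigma D^{s+1}\xi=z\sigma D^s\xi$ for $0\leq s\leq v-2$. This is equivalent to $\sigma D^s\xi=z^s\sigma\xi$ for $0\leq s\leq v-1$. Therefore $\Omega_v=\sigma(\mathcal M_v)$ and $\mathcal M_v\cap\ker\sigma=\mathcal N_v$, which gives
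\[
\dim\Omega_v=\dim\mathcal N_{v-1}-\dim\mathcal N_v.
\]
The sum over $v$ telescopes and is at most $\dim\Xi$.
\end{proof}

The third lemma produces the supporting lines of $\Phi$.

\begin{lemma}\label{lem:spread}
Let $\cV\subseteq\cF$ be a subspace, and let $S$ be a linear map on $\cF$ of rank at most $\rho$. For $v\geq1$, put
\[
\cV_v=\{f\in\cV:\ SD^sf=0,\ 0\leq s\leq v-2\}.
\]
Then, for every integer $t\geq0$,
\[
\sum_{v=1}^{2t+1}\sum_{j=1}^N\dim\pi_j(\cV_v)\geq(2t+1)\dim\cV-t(t+1)\rho.
\]
\end{lemma}

\begin{proof}
Let $k_v=\dim\cV_v$. Since $\cV_1=\cV$ and $\cV_{v+1}=\cV_v\cap\ker(SD^{v-1})$, the sequence $k_v$ is nonincreasing and
\begin{equation}
k_v\geq k_1-(v-1)\rho.
\label{eq:kv}
\end{equation}

Fix $v$. The space $\mathcal P=\prod_{j=1}^N\pi_j(\cV_v)$ contains $\cV_v$ and is invariant under $D$. Let $\mathcal B$ be a complement of $\cV_{v+1}$ in $\cV_v$, and consider the linear map $\cV_v\times\mathcal B^{v-1}\to\mathcal P$ given by
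\[
(g_0,g_1,\ldots,g_{v-1})\longmapsto\sum\nolimits_{s=0}^{v-1}D^sg_s.
\]
We claim that it is injective. Suppose that the sum is zero and that some $g_s$ is nonzero. Let $r$ be the largest such index. Then $r\geq1$. Apply $SD^{v-1-r}$ to the sum. A term with $s<r$ vanishes, because $g_s\in\cV_v$ and $v-1-r+s\leq v-2$. Hence $SD^{v-1}g_r=0$, so $g_r\in\mathcal B\cap\cV_{v+1}=\{0\}$. This is a contradiction. Comparing dimensions gives
\[
\sum\nolimits_{j=1}^N\dim\pi_j(\cV_v)\geq k_v+(v-1)(k_v-k_{v+1}).
\]

The sum of the right-hand side over $1\leq v\leq2t+1$ is
\begin{align*}
&k_1+2\sum_{v=2}^{2t+1}k_v-2t\,k_{2t+2}\\
&\qquad=k_1+2\sum_{v=2}^{t+1}k_v+2\sum_{v=t+2}^{2t+1}(k_v-k_{2t+2}).
\end{align*}
The last sum is nonnegative. By~\eqref{eq:kv}, the other terms add up to at least $(2t+1)k_1-t(t+1)\rho$.
\end{proof}

The last lemma is a standard fact about matrix pencils.

\begin{lemma}\label{lem:pencil}
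Let $G$ and $P$ be linear maps from a finite-dimensional $\Fq$-space to $\Fq^L$, and let $c$ be uniform on $\Fq\setminus\{0\}$. Then
\[
\E\dim\ker(G+cP)\leq\dim\ker P+\frac{L}{q-1}.
\]
\end{lemma}

\begin{proof}
Let $k=\rank P\leq L$, and choose linear maps $A$ and $B$ with $APB=I_k$. Then
\[
\rank(G+cP)\geq\rank(AGB+cI_k)=k-e(c),
\]
where $e(c)$ is the dimension of the eigenspace of $AGB$ for the value $-c$. Eigenspaces for distinct values are independent, so $\sum_ce(c)\leq k$. Average over $c$ and apply the rank--nullity theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:field}}\label{app:field}

Since $q>N$, we may take $\K=\Fq$ and choose $z_0\in\Fq$ distinct from $z_1,\ldots,z_N$. For $a\in\Fq^N$ and $v\geq1$, define
\[
\cV_v(a)=\{f:\ TD^sf=0,\ Y_aD^sf=0,\ 0\leq s\leq v-2\}.
\]
For a request $\alpha$ and $u\in\{0,1,\ldots,N\}$, define $\alpha^{(u)}\in\Fq^N$ by
\[
\alpha^{(u)}_i=(z_i-z_u)\alpha_i,\qquad i\in[N].
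\]
Then $Y_{\alpha^{(u)}}=Y_\alpha(D-z_u)$. Consequently, $f\in\cV_v(\alpha^{(u)})$ if and only if $TD^sf=0$ for $0\leq s\leq v-2$ and
\begin{equation}
Y_\alpha D^sf=z_u^s\,Y_\alpha f,\qquad0\leq s\leq v-1.
\label{eq:geom}
\end{equation}
If also $Y_\alpha f=0$, then~\eqref{eq:geom} no longer involves $z_u$. Hence the space
\begin{equation}
\cW_v(\alpha)\triangleq\cV_v(\alpha^{(u)})\cap\ker Y_\alpha
\label{eq:W}
\end{equation}
is the same for all $u$. We use it first with $u=0$ and then with $u=j\in[N]$.

\smallskip\noindent\textbf{Step 1: The cost of one request.}
Let $f\in\cV_v(\alpha^{(0)})$. By Lemma~\ref{lem:commute} and~\eqref{eq:geom},
\[
\sum\nolimits_{i=1}^Nz_i^sX_{i,\alpha}f=z_0^s\,Y_\alpha f,\qquad0\leq s\leq v-1.
\]
Apply Lemma~\ref{lem:cost} with $I=[N]$, $\Xi_i=\im X_{i,\alpha}$, and $z=z_0$. The display shows that $Y_\alpha(\cV_v(\alpha^{(0)}))\subseteq\Omega_v$. By~\eqref{eq:ranks}, \eqref{eq:W}, and the rank--nullity theorem,
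\begin{equation}
LR_\alpha(\mathbf C)\geq\sum_{v=1}^{2t+1}\Bigl[\dim\cV_v(\alpha^{(0)})-\dim\cW_v(\alpha)\Bigr].
\label{eq:step1}
\end{equation}

\smallskip\noindent\textbf{Step 2: Comparison with one file.}
From now on, let $\alpha$ be uniform on $(\Fq\setminus\{0\})^N$. Fix $j\in[N]$, and condition on $(\alpha_i)_{i\neq j}$. The $j$th entry of $\alpha^{(j)}$ is zero, so the space $\cV_v(\alpha^{(j)})$ does not depend on $\alpha_j$. On this space,
\[
Y_\alpha=G+\alpha_j\pi_j,\qquad G=\sum\nolimits_{i\neq j}\alpha_i\pi_i,
\]
and the kernel of this restriction is $\cW_v(\alpha)$ by~\eqref{eq:W}. Apply Lemma~\ref{lem:pencil} and remove the conditioning:
\begin{equation}
\E\dim\cW_v(\alpha)\leq\E\dim\bigl(\cV_v(\alpha^{(j)})\cap\ker\pi_j\bigr)+\frac L{q-1}.
\label{eq:step2}
\end{equation}

\smallskip\noindent\textbf{Step 3: Symmetry of the request.}
If $f_j=0$, then $\pi_jD^sf=0$ for all $s$. Hence $\cV_v(a)\cap\ker\pi_j$ depends on $a$ only through $(a_i)_{i\neq j}$. Because $z_0,\ldots,z_N$ are distinct, the vectors $(\alpha_i^{(j)})_{i\neq j}$ and $(\alpha_i^{(0)})_{i\neq j}$ are both uniform on $(\Fq\setminus\{0\})^{N-1}$. We may therefore replace $\alpha^{(j)}$ by $\alpha^{(0)}$ in~\eqref{eq:step2}. Substituting the result into the expectation of~\eqref{eq:step1} gives, for every $j\in[N]$,
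\begin{equation}
L\,\E R_\alpha(\mathbf C)\geq\sum_{v=1}^{2t+1}\E\dim\pi_j\bigl(\cV_v(\alpha^{(0)})\bigr)-\frac{(2t+1)L}{q-1}.
\label{eq:step3}
\end{equation}

\smallskip\noindent\textbf{Step 4: Averaging over the files.}
For each value of $\alpha$, apply Lemma~\ref{lem:spread} with $\cV=\cF$ and $S=(T,Y_{\alpha^{(0)}})$. Its subspaces $\cV_v$ are exactly the spaces $\cV_v(\alpha^{(0)})$. By~\eqref{eq:rankT}, we may take $\rho=(NM+1)L$. Averaging~\eqref{eq:step3} over $j$ and dividing by $L$ now gives
\[
\E R_\alpha(\mathbf C)\geq\frac{(2t+1)N-t(t+1)(NM+1)}{N}-\frac{2t+1}{q-1}.
\]
Since $R(\mathbf C)\geq\E R_\alpha(\mathbf C)$ and the linear code was arbitrary, the theorem follows.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sources}}\label{app:sources}

Take any finite extension $\K$ of $\Fq$ with at least $N$ elements. We use only requests with coefficients in $\{0,1\}$. For $J\subseteq[N]$ with $|J|=2t$, define
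\begin{align*}
\cV^J&=\{f\in\cF:\ \pi_if=0\text{ and }\varphi_if=0\text{ for all }i\in J\},\\
\cV_v^J&=\{f\in\cV^J:\ TD^sf=0,\ 0\leq s\leq v-2\}.
\end{align*}
Counting the defining equations gives
\begin{equation}
\dim\cV^J\geq(N-2t)L-\sum\nolimits_{i\in J}\rank\varphi_i.
\label{eq:dimVJ}
\end{equation}

Fix $j\notin J$, and let $\alpha$ be the indicator vector of $\Theta=J\cup\{j\}$. Let $f\in\cV_v^J$. By~\eqref{eq:form}, $X_{i,\alpha}f=0$ for $i\in J$. Also $Y_\alpha D^sf=z_j^s\pi_jf$, because the files in $J$ are zero. Lemma~\ref{lem:commute} therefore gives
\[
\sum\nolimits_{i\notin\Theta}z_i^sX_{i,\alpha}f=z_j^s(\pi_j-X_{j,\alpha})f,\quad0\leq s\leq v-1.
\]
Apply Lemma~\ref{lem:cost} with $I=[N]\setminus\Theta$, $\Xi_i=\im X_{i,\alpha}$, and $z=z_j$. The space $\Omega_v$ contains $(\pi_j-X_{j,\alpha})(\cV_v^J)$, whose dimension is at least $\dim\pi_j(\cV_v^J)-\rank X_{j,\alpha}$. Summing over $1\leq v\leq2t+1$ yields
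\begin{multline}
\sum_{i\notin\Theta}\rank X_{i,\alpha}+(2t+1)\rank X_{j,\alpha}\\
\geq\sum_{v=1}^{2t+1}\dim\pi_j(\cV_v^J).
\label{eq:sparse}
\end{multline}

Now choose the pair $(J,j)$ uniformly at random. Given $\Theta$, the request $\alpha$ is fixed and $j$ is uniform on the $2t+1$ elements of $\Theta$. The conditional expectation of the left-hand side of~\eqref{eq:sparse} is thus $\sum_{i=1}^N\rank X_{i,\alpha}$, which is at most $LR(\mathbf C)$ by~\eqref{eq:ranks}.

Given $J$, the index $j$ is uniform on the $N-2t$ elements outside $J$, and $\pi_i(\cV_v^J)=\{0\}$ for $i\in J$. By Lemma~\ref{lem:spread} with $\cV=\cV^J$ and $S=T$, together with~\eqref{eq:rankT}, the conditional expectation of the right-hand side of~\eqref{eq:sparse} is at least
\[
\frac{(2t+1)\dim\cV^J-t(t+1)NML}{N-2t}.
\]
Finally, \eqref{eq:ranks} gives $\E\sum_{i\in J}\rank\varphi_i\leq2tML$. Using~\eqref{eq:dimVJ}, we obtain
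\begin{align*}
R(\mathbf C)&\geq2t+1-\frac{2t(2t+1)+t(t+1)N}{N-2t}\,M\\
&=2t+1-t(t+1)M-\frac{2t(t^2+3t+1)M}{N-2t}.
\end{align*}
This holds for every linear code, which proves the theorem.\hfill$\square$

\end{document}
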